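# Learning Strong Communities from Few Samples and under Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—The strong communities of a convex game on $n$ players form a dendrogram, and so do the clusters of info-clustering. We determine, up to logarithmic factors, how accurately these dendrograms can be estimated from $m$ i.i.d. observations. An observation may be any convex game with bounded marginal contributions (for strong communities) or bounded gains from merging two coalitions (for info-clustering). The empirical dendrogram has error $O(\sqrt{\log n/m})$ at all levels at once. If each observation $h$ also satisfies $|h(V)|+\sum_v|h(\{v\})|\le k$, a polynomial-time $(\varepsilon,\delta)$-differentially private estimator has error $\tilde O(1/\sqrt m+\sqrt k/(\varepsilon m))$. Every community it reports has, within this error, the strength reported for it. The rate is optimal for $1\le k<n$ and $\delta\le 1/(48m)$. For any fixed graph or hypergraph, the method releases both dendrograms with additive error $\mathrm{polylog}(n/\delta)/\varepsilon$.**

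## I. Introduction

Zhao, Al-Bashabsheh and Chan [1] measure the strength of a community through the core of a convex game. They show that the strong communities form a unique dendrogram that can be computed in polynomial time. Info-clustering [2], which rests on the principal sequence of partitions [3], attaches a second dendrogram to the same game.

Both theories take the game as known. In applications it is a sum of records, such as links, joint purchases or auctions. The records are a sample from a larger population, and they are often confidential. A community is meaningful only if it belongs to the population, and it can be published only if it does not expose a record. Neither property is evident. Strength is a minimum over exponentially many sets, and estimating the strengths of all sets can take $\Omega(n)$ samples (Section V).

We show that, up to logarithmic factors, the entire dendrogram is as easy to estimate, and to release privately, as the mean of a vector with $k$ binary coordinates. Here $k$ measures the size of one record. It equals one for an edge, and for a hyperedge of any size.

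Sampling theorems are known for base packings and quotients of matroids and polymatroids [4, 5] and for densest subgraphs [6]. Sparsifiers for general submodular sums [7, 8] approximate every value of the function, and so cannot have logarithmic size. Our sampling theorem concerns the dendrogram alone and applies to all bounded convex games.

Under differential privacy [9], one approximately densest set can be released with logarithmic error in graphs [10], and with error $O(d\log n/\varepsilon)$ for hyperedges of size $d$ [11]. Private hierarchical clustering has mostly been studied for Dasgupta's cost, where polynomial additive error is necessary [12]. The closest algorithm we know is that of Aamand et al. [13] for all-pairs minimum cut values. It merges components by threshold tests and pays for up to $n$ merges. Carried over to our dendrograms on a graph, that approach gives error $\tilde O(\sqrt n/\varepsilon)$. We obtain polylogarithmic error, and we also guarantee that the reported sets are themselves strong.

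Section II defines the problem and Section III states the results. Section IV gives the algorithms, Section V gives examples, and Section VI concludes. The remaining proofs are in the Appendix.

## II. Problem Formulation

Let $|V|=n\ge2$. A *convex game* is a supermodular function $g:2^V\to\mathbb R$ with $g(\emptyset)=0$. For a partition $P$, write $g(P):=\sum_{B\in P}g(B)$. We write $P\preceq Q$ if $P$ refines $Q$, and $P\vee Q$ for the finest common coarsening.

For $|C|>1$, the strengths of [1] and [2] are respectively

$$\sigma_g(C):=\min_{\emptyset\ne B\subsetneq C}\frac{g(C)-g(B)}{|C\setminus B|},\qquad I_g(C):=\min_{P}\frac{g(C)-g(P)}{|P|-1},\tag{1}$$

where $P$ ranges over the partitions of $C$ with at least two blocks. Singletons have strength $+\infty$. The letter $s$ stands for either $\sigma$ or $I$, and statements hold for both unless we specify one.

A *dendrogram* is a symmetric real function $u$ on pairs of distinct players that satisfies $u(a,c)\ge\min\{u(a,b),u(b,c)\}$, with $u(v,v):=+\infty$. Let $P_\alpha(u)$ be the partition into classes of the relation $u(v,w)>\alpha$. The blocks of these partitions are the *nodes*, and they form a tree under inclusion. The *height* of a set is $u(C):=\min_{v,w\in C}u(v,w)$.

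List the height of each internal node $C$ exactly $c_C-1$ times, where $c_C$ is its number of children. This gives numbers $\lambda_1,\dots,\lambda_{n-1}$ with

$$|P_\alpha(u)|-1=|\{i:\lambda_i\le\alpha\}|.\tag{2}$$

The *trace* $\operatorname{tr}u:=\sum_i\lambda_i$ is the maximum $u$-weight of a spanning tree on $V$.

The dendrogram of a game is $u_g(v,w):=\max_{C\ni v,w}s_g(C)$. The following facts come from [1–3]. The Appendix has a short proof.

**Lemma 1** *The function $u_g$ is a dendrogram. The blocks of $P_\alpha(u_g)$ are the maximal sets with $s_g>\alpha$, and the height of each node is its strength. Moreover:*

*1) Let $s=\sigma$, $f_\alpha(B):=\alpha|B|-g(B)$ and $U_1:=V$. Let $S_l$ be a minimal minimizer of $f_\alpha$ over the nonempty subsets of $U_l$, and let $U_{l+1}:=U_l\setminus S_l$. Then $P_\alpha(u_g)=\{S_1,S_2,\dots\}$.*

*2) For $s=I$, the partition $P_\alpha(u_g)$ maximizes $g(P)+\alpha|P|$.* □

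**Definition 1** A convex game $h$ is a *unit game*

- for $\sigma$, if $|h(B\cup\{v\})-h(B)|\le1$ for all $B$ and $v$;
- for $I$, if $h(A\cup B)-h(A)-h(B)\le1$ for all disjoint $A$ and $B$.

Its *weight* is $\|h\|:=|h(V)|+\sum_v|h(\{v\})|$. □

The digraph game of [1, (17)], with parameter $\beta\in[0,1]$, is the sum over arcs $(a,b)$ of the games $\mathbf 1[a,b\in B]-(1-\beta)\mathbf 1[b\in B]$. A hyperedge $e$ gives the game $\mathbf 1[e\subseteq B]$. All of these are unit games of weight one for both strengths.

**Definition 2** A dendrogram $\hat u$ is *$\eta$-accurate* for $g$ if $\|\hat u-u_g\|_\infty\le\eta$. It is *$\eta$-faithful* if, in addition, $|s_g(C)-\hat u(C)|\le\eta$ for every internal node $C$ of $\hat u$. □

Accuracy is the merge distortion criterion of [14]. It recovers exactly every community whose strength exceeds that of its parent by more than $2\eta$. It does not prevent the output of weak sets, because a subset of a strong community can be weak. Faithfulness does prevent this.

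An algorithm $\mathcal A$ on lists of records is *$(\varepsilon,\delta)$-private* if

$$\Pr[\mathcal A(D)\in O]\le e^\varepsilon\Pr[\mathcal A(D')\in O]+\delta\tag{3}$$

for all events $O$ and all lists $D,D'$ that differ in one record. The zero game is a valid record, so this covers deletion. Algorithms use value oracles, real arithmetic and exact sampling.

We ask: ***how many records are needed to produce a faithful dendrogram, and what does privacy add to that number?***

## III. Main results

### A. Concentration of the dendrogram

**Theorem 1** *Let $h_1,\dots,h_m$ be i.i.d. unit games with finite mean $g$, and let $\hat g$ be their average. For every $\eta>0$,*

$$\Pr\big[\|u_{\hat g}-u_g\|_\infty>\eta\big]\le2n^3e^{-m\eta^2/8}.$$

No bound on the weights is needed. For $\sigma$, the proof certifies the dendrogram by polynomially many core allocations, each of which is linear in the records. For $I$, it treats the $\lambda_i$ like eigenvalues and follows the pattern of the matrix Chernoff bound [15].

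### B. Sensitivity of the dendrogram

We need to restrict communities to sets found earlier. A *cap* $q$ is a dendrogram or the constant $+\infty$. Define

$$u_g^q(v,w):=\max_{C\ni v,w}\min\{s_g(C),q(C)\}=\max_{A\ni v,w}\min\{q(A),u_{g|A}(v,w)\},\tag{4}$$

where $A$ ranges over the internal nodes of $q$ (only $A=V$ if $q=+\infty$), and $g|A$ is the subgame on $A$. The two expressions agree because the smallest node $A\supseteq C$ has $q(A)=q(C)$.

By Lemma 1, $P_\alpha(u_g^q)$ splits each block of $P_\alpha(q)$ into its maximal subsets with $s_g>\alpha$. A node $C$ of $u^q_g$ has height $\min\{s_g(C),q(C)\}$. By (4) and [1, 2], $u_g^q$ is computable in polynomial time.

One record can change every height and rearrange the tree. The total change in height is nevertheless small. Let $H_{n-1}:=\sum_{j<n}1/j$.

**Theorem 2** *Let $g$ and $h$ be convex games with $h$ nondecreasing, and let $q$ be a cap. Then $u_g^q\le u_{g+h}^q$ and*

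$$\operatorname{tr}u_{g+h}^q-\operatorname{tr}u_g^q\le H_{n-1}\,h(V).$$

*For $s=I$ the factor $H_{n-1}$ can be omitted.*

PROOF Put $g_t:=g+th$ for $t\in[0,1]$. Every ratio in (1) is affine and nondecreasing in $t$, which gives the first claim.

Apart from finitely many points, $[0,1]$ splits into open intervals on which all comparisons among these ratios and the values of $q$ are constant. On each interval the tree of $u_{g_t}^q$ is fixed and its heights are affine. The trace is continuous in $t$, so it suffices to bound its slope on one interval.

For each node $A$, let $\mu(A)$ be $h(A)$ minus the sum of $h$ over the children of $A$. Then $\mu\ge0$, by superadditivity at internal nodes and by monotonicity at leaves. Also $h(C)=\sum_{A\subseteq C}\mu(A)$ for every node $C$.

A node with $s_{g_t}(C)\ge q(C)$ has slope zero. Suppose instead that $\alpha:=s_{g_t}(C)<q(C)$. Then the children of $C$ form the partition $P_\alpha(u_{g_t|C})$.

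For $s=I$, both this partition and $\{C\}$ maximize $g_t(P)+\alpha|P|$ over the partitions of $C$. The children therefore attain the minimum in (1), and the height of $C$ has slope $\mu(C)/(c_C-1)$. The slope of the trace is at most $\sum_C\mu(C)\le h(V)$.

For $s=\sigma$, apply Lemma 1 to $g_t|C$. The first set removed is a child $B_C$ with $f_\alpha(B_C)=f_\alpha(C)$, so it attains the minimum in (1). Hence $C$ contributes

$$\frac{c_C-1}{|C\setminus B_C|}\sum_{A\subseteq C,\ A\not\subseteq B_C}\mu(A)$$

to the slope of the trace.

Fix $A$ and collect the coefficients of $\mu(A)$. The node $C=A$ contributes at most $1$, and it contributes only if $|A|\ge2$. A node $C\supsetneq A$ contributes only if its child $C'\supseteq A$ differs from $B_C$. In that case

$$\frac{c_C-1}{|C\setminus B_C|}\le\frac{c_C-1}{|C'|+c_C-2}\le\sum_{j=|C'|}^{|C'|+c_C-2}\frac1j\le\sum_{j=|C'|}^{|C|-1}\frac1j.$$

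Along the ancestors of $A$, these ranges of $j$ are disjoint and lie in $[|A|,n-1]$. So the total coefficient of $\mu(A)$ is at most $H_{n-1}$. ■

### C. Private release and the optimal rate

Throughout, $0<\varepsilon\le1$, $0<\delta,\zeta\le1/3$, $k\ge1$ and $\ell:=\ln(n/(\delta\zeta))$. The first result makes no statistical assumption.

**Theorem 3** *There is a polynomial-time $(\varepsilon,\delta)$-private algorithm with the following guarantee. Given any list of unit games of weight at most $k$, with probability at least $1-\zeta$ it outputs a dendrogram that is $O(\sqrt k\,\ell^{7/2}/\varepsilon)$-faithful for their sum. If only accuracy is required, the error can be reduced to $O(\sqrt k\,\ell^2/\varepsilon)$.* □

The error depends neither on the number of records nor on the size of the strengths.

**Theorem 4** *Let $h_1,\dots,h_m$ be i.i.d. unit games of weight at most $k$, with mean $g$.*

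*1) A polynomial-time $(\varepsilon,\delta)$-private estimator is, with probability at least $1-\zeta$, $\eta$-faithful for $g$ with*

$$\eta=O\Big(\frac{\ell^2}{\sqrt m}+\frac{\sqrt k\,\ell^4}{\varepsilon m}\Big).$$

*Without privacy, the second term and the weight bound can be dropped.*

*2) If $k\le n-1$ is an integer and $\delta\le1/(48m)$, then every $(\varepsilon,\delta)$-private estimator has, for some such distribution,*

$$\big(\mathbb E\|\hat u-u_g\|_\infty^2\big)^{1/2}=\Omega\Big(\min\Big\{1,\ \frac1{\sqrt m}+\frac{\sqrt k}{\varepsilon m}\Big\}\Big).$$

*The bound $\Omega(1/\sqrt m)$ also holds without privacy.* □

Take $\zeta=1/(3m)$ in part 1 and clip the output to $[-1,1]$. The resulting root mean square error matches part 2 up to a factor $\mathrm{polylog}(nm/\delta)$.

## IV. Computation of Private Communities

### A. Using noisy merges

For a dendrogram $u$ and a partition $Q$, call a pair *crossing* if its members lie in different blocks of $Q$. The *score* $u_Q(e)$ of a crossing pair $e$ is defined by

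$$u_Q(e)>\alpha\iff e\text{ lies in one block of }P_\alpha(u)\vee Q.\tag{5}$$

Equivalently, it is the best bottleneck value of a path joining the pair, when pairs inside blocks of $Q$ have value $+\infty$. In particular, $u\le u'\le u+1$ implies $u_Q\le u'_Q\le u_Q+1$.

**Algorithm 1** (input $u$, parameter $\theta>0$). Let $Q_0$ be the partition into singletons. For $r=1,\dots,n-1$:

1) Choose a pair $e_r$ crossing $Q_{r-1}$ with probability proportional to $\exp(\theta u_{Q_{r-1}}(e_r))$. Let $x_r$ be its score.
2) Release $e_r$ and $y_r:=x_r+N(0,\theta^{-2})$.
3) Merge the two blocks met by $e_r$ to obtain $Q_r$.

The chosen pairs form a spanning tree. Output the dendrogram $\hat u(v,w):=\min y_r$, where the minimum is over the tree path from $v$ to $w$.

Spanning trees were built with the exponential mechanism [16] in [17], using edge weights as scores. The reason for using the scores (5) is the following identity.

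**Lemma 2** *Whichever pairs are chosen, $\sum_rx_r=\operatorname{tr}u$.*

PROOF Fix $\alpha$. The partition $P_\alpha(u)\vee Q_r$ starts as $P_\alpha(u)$ and ends as $\{V\}$. By (5), it loses one block at step $r$ if $x_r\le\alpha$, and otherwise it is unchanged. Thus exactly $|P_\alpha(u)|-1$ of the $x_r$ are at most $\alpha$. By (2), the $x_r$ are a permutation of the $\lambda_i$. ■

**Lemma 3** *With probability at least $1-\zeta$, we have $\|\hat u-u\|_\infty\le2\tau$, where $\tau:=\theta^{-1}\ln(2n^3/\zeta)$.*

PROOF Let $M_r$ be the largest value of $u$ on a pair crossing $Q_{r-1}$. It is nonincreasing in $r$. It is also the largest score at step $r$, because $P_{M_r}(u)\preceq Q_{r-1}$.

At each step, $\Pr[x_r<M_r-\tau]\le n^2e^{-\theta\tau}/2$ and $\Pr[|y_r-x_r|>\tau]\le2e^{-\theta\tau}$. With probability at least $1-\zeta$, none of these events occurs.

Suppose that $v$ and $w$ are first joined at step $r$. Their tree path contains $e_r$ and uses only pairs $e_i$ with $i\le r$. For such $i$,

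$$x_i\ge M_r-\tau\ge u(v,w)-\tau.$$

Hence $\hat u(v,w)\ge u(v,w)-2\tau$.

Conversely, let $\alpha<M_r-\tau$. Then $x_i>\alpha$ for all $i\le r$, so induction using (5) gives $Q_i\preceq P_\alpha(u)$. Thus $u(v,w)\ge M_r-\tau$, and

$$\hat u(v,w)\le y_r\le M_r+\tau\le u(v,w)+2\tau.\qquad■$$

By Lemma 2, the scores of the chosen pairs have small total sensitivity. Charging privacy only to the chosen candidates is an idea of Gupta et al. [18], developed further in [19, 20]. We prove the following form in the Appendix.

**Lemma 4** *Run Algorithm 1 a fixed number of times, on inputs that may depend on the data, on earlier releases and on public coins. Consider two data sets. Suppose that, for every history, their inputs $u,u'$ to each run satisfy $u\le u'\le u+1$, and that $\operatorname{tr}u'-\operatorname{tr}u$ sums to at most $K$ over the runs. If*

$$\theta=\frac{\varepsilon}{16\sqrt{L(K+L)}},\qquad L:=\ln(1/\delta),$$

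*then the two laws of the releases satisfy (3) in both directions.* □

### B. Using caps to obtain faithful communities

After an estimate removes some borderline players from a community, the remainder may be weak. We therefore estimate again inside the remainder. A random choice between two thresholds makes this process stop after logarithmically many rounds.

**Algorithm 2** (parameters $\eta$ and $R$). Put $T:=2\eta(R+2)$ and $q_0:=+\infty$. For $j\in\mathbb Z$, put $a_{r,j}:=jT-2\eta(r+1)$. For $r=0,\dots,R-1$:

1) Obtain a dendrogram $\hat u_r$ that estimates $u_g^{q_r}$.
2) Toss a fair coin $c\in\{0,1\}$ and set
$$q_{r+1}(v,w):=T\max\{j:\hat u_r(v,w)>a_{r+c,j}-\eta\}.$$

Output $q_R$. Each $q_{r+1}$ is a dendrogram, because it is a nondecreasing function of $\hat u_r$.

**Lemma 5** *Suppose that in each round, conditionally on the past, $\|\hat u_r-u_g^{q_r}\|_\infty\le\eta$ with probability at least $1-\zeta'$. Then $q_R$ is $T$-faithful for $g$ with probability at least $1-R\zeta'-n2^{-R}$.*

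PROOF The partition $P_\alpha(q_r)$ is constant for $(j-1)T\le\alpha<jT$. Call it $Q_{r,j}$. This range contains $a_{0,j},\dots,a_{R+1,j}$. Write $\Pi_r(\alpha):=P_\alpha(u_g^{q_r})$, and for $r\ge1$ define

$$\rho_r:=\sum_j\big(|\Pi_r(a_{r,j})|-|Q_{r,j}|\big).$$

Every term is a nonnegative integer.

Suppose the estimate in round $r$ is within $\eta$, and let $b:=a_{r+c,j}$. Since $Q_{r+1,j}=P_{b-\eta}(\hat u_r)$,

$$\Pi_r(b)\preceq Q_{r+1,j}\preceq\Pi_r(b-2\eta)\preceq Q_{r,j}.\tag{6}$$

So $Q_{r+1,j}$ refines $Q_{r,j}$ without splitting any block of $\Pi_r(b)$, and therefore $\Pi_{r+1}(b)=\Pi_r(b)$. As $a_{r+1,j}\le b$, we get

$$|\Pi_{r+1}(a_{r+1,j})|-|Q_{r+1,j}|\le|\Pi_r(b)|-|\Pi_r(b-2\eta)|.$$

Sum over $j$ and average over the coin:

$$\mathbb E_c\,\rho_{r+1}\le\frac12\sum_j\big(|\Pi_r(a_{r,j})|-|\Pi_r(a_{r+2,j})|\big).$$

For $r=0$ the right side is at most $(n-1)/2$, because the intervals $[a_{2,j},a_{0,j}]$ are disjoint. For $r\ge1$ it is at most $\rho_r/2$. By Markov's inequality, the probability that all estimates succeed but $\rho_R\ne0$ is at most $n2^{-R}$.

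Now assume that all estimates succeed and $\rho_R=0$. An internal node $C$ of $q_R$ with height $jT$ is a block of $Q_{R,j}=\Pi_R(a_{R,j})$. Hence $s_g(C)>q_R(C)-T$, which also gives $u_g>q_R-T$.

Conversely, (6) shows inductively that every set of strength at least $jT$ stays inside one block of $Q_{r,j}$. Hence $q_R>u_g-T$. Finally, $s_g(C)\le u_g(C)<q_R(C)+T$. ■

## V. Discussions

*Strengths do not converge uniformly.* Fix a player $o$ and draw $X$ from an unknown distribution on the other players. Consider the unit game

$$h(B)=\tfrac12\big(|B\setminus\{o\}|+\mathbf 1[o,X\in B]\big).$$

Its mean satisfies $\sigma_g(C)=\frac12\Pr[X\in C]$ for all $C\supsetneq\{o\}$. Estimating all strengths to small constant error therefore amounts to learning the law of $X$ in total variation, which takes $\Omega(n)$ samples. Theorem 4 avoids this cost because it controls only the sets it reports.

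*The two strengths need different hypotheses.* Split $V$ into halves $A_1,A_2$, and let $h_0(B)=\frac12\sum_i(|B\cap A_i|-1)^+$. With probability $2/n$, add to $h_0$ a fixed perfect matching between the halves, with edges of worth $1/2$. All marginal contributions lie in $[0,1]$. The mean game has $I(V)=1/2$, whereas $I_{h_0}(V)=0$. Telling the two apart requires $\Omega(n)$ samples. So when only marginal contributions are bounded, strong communities need exponentially fewer samples than info-clustering.

*Random digraphs.* Let arcs appear independently, with expected total degree at most $d$ at each vertex, and use the digraph game with any fixed $\beta$. Each certificate coordinate in the proof of Theorem 1 for $\sigma$ is then a sum of independent terms in $[-1,1]$ with total variance at most $d$. By Bernstein's inequality, with probability $1-\zeta$ the observed strong communities are accurate for the mean digraph with error $O(\sqrt{d\ln(n/\zeta)}+\ln(n/\zeta))$.

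## VI. Conclusions

For i.i.d. unit games of weight at most $k$, the dendrograms of strong communities and of info-clustering can be estimated privately and faithfully at the rate $1/\sqrt m+\sqrt k/(\varepsilon m)$, up to logarithmic factors. This rate is optimal in the range of Theorem 4. We have not determined the exact powers of the logarithms, and our privacy results require $\delta>0$.

## VII. Appendix

### Proof of Lemma 1

For each $\alpha$ we exhibit a partition whose blocks have strength above $\alpha$, and such that every set meeting two blocks has strength at most $\alpha$. This partition must be $P_\alpha(u_g)$, and the general claims follow.

For $\sigma$, the minimality of $S_l$ gives $f_\alpha(B)>f_\alpha(S_l)$ for all $\emptyset\ne B\subsetneq S_l$. This says that $\sigma_g(S_l)>\alpha$. Let $C$ meet at least two blocks, let $S_l$ be the first of them, and put $W:=C\setminus S_l\subseteq U_{l+1}$. By supermodularity and the optimality of $S_l$,

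$$g(C)-g(C\cap S_l)\le g(S_l\cup W)-g(S_l)\le\alpha|W|.\tag{7}$$

So $\sigma_g(C)\le\alpha$.

For $I$, take a maximizer of $g(P)+\alpha|P|$ with the most blocks. Each block has strength above $\alpha$, since otherwise it could be refined. Let $C$ meet exactly the blocks $B_1,\dots,B_c$, where $c\ge2$. Adding these blocks to $C$ one at a time and using supermodularity gives

$$g(C)-\sum_ig(C\cap B_i)\le g\Big(\bigcup_iB_i\Big)-\sum_ig(B_i).\tag{8}$$

By optimality, the right side is at most $\alpha(c-1)$. So $I_g(C)\le\alpha$. ■

### Proof of Theorem 1 for $\sigma$

We use three standard facts about a convex game $\gamma$ on a set $U$ [21, 22].

- Its core $\{r:r(U)=\gamma(U),\ r(W)\ge\gamma(W)\ \forall W\}$ is the convex hull of the marginal vectors of the orderings of $U$.
- If $\gamma(W)\le\alpha|W|$ for all $W$, the core contains a vector with all entries at most $\alpha$.
- If $\gamma(U)-\gamma(U\setminus W)\ge\alpha|W|$ for all $W$, the core contains a vector with all entries at least $\alpha$.

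For disjoint $S$ and $U$, define the convex game $g_{S,U}(W):=g(S\cup W)-g(S)$ on $U$. Given a core vector $r$ of $g_{S,U}$, fix a distribution on orderings that produces it. The same distribution produces a core vector $\hat r$ of $\hat g_{S,U}$. Each entry $\hat r_v$ is an average of $m$ i.i.d. variables in $[-1,1]$ with mean $r_v$. By Hoeffding's inequality, a deviation of more than $\eta$ in a given direction has probability at most $e^{-m\eta^2/2}$.

*Lower bounds.* For each internal node $C$ of $u_g$ and each $j\in C$, choose a core vector $r$ of $g_{\{j\},C\setminus\{j\}}$ with all entries at least $\sigma_g(C)$. Suppose no entry falls by more than $\eta$. Then for $j\in B\subsetneq C$,

$$\hat g(C)-\hat g(B)\ge\hat r(C\setminus B)\ge(\sigma_g(C)-\eta)|C\setminus B|.$$

Thus $\sigma_{\hat g}(C)\ge\sigma_g(C)-\eta$ for every node, and $u_{\hat g}\ge u_g-\eta$.

*Upper bounds.* For each height $\alpha$ of $u_g$, take the sets $S_l,U_l$ of Lemma 1. For each $l$, choose a core vector $r$ of $g_{S_l,U_{l+1}}$ with all entries at most $\alpha$. Suppose no entry rises by more than $\eta$. With $C$, $l$ and $W$ as in (7),

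$$\hat g(C)-\hat g(C\cap S_l)\le\hat g_{S_l,U_{l+1}}(W)\le\hat r(W)\le(\alpha+\eta)|W|.$$

If $u_g(v,w)=\alpha$, this applies to every $C\ni v,w$. So $u_{\hat g}\le u_g+\eta$.

Each of the two families has at most $n^3$ entries, and a union bound finishes the proof. ■

### Proof of Theorem 1 for $I$

All heights of $u_g$ and $u_{\hat g}$ lie in $[0,1]$, so we may assume $\eta\le1$. Put $\theta:=\eta/4$.

Let $\gamma$ be a convex game with heights $\lambda_i$. Write $P_\alpha:=P_\alpha(u_\gamma)$, and let $P^\circ$ be the partition into singletons. Lemma 1 and (2) give

$$F_\gamma(\alpha):=\max_P\{\gamma(P)-\gamma(V)+\alpha(|P|-1)\}=\sum_i(\alpha-\lambda_i)^+,$$

$$G_\gamma(\alpha):=\max_P\{\gamma(P)-\gamma(P^\circ)-\alpha(n-|P|)\}=\sum_i(\lambda_i-\alpha)^+.$$

Indeed, in each line the two sides have the same slope almost everywhere and vanish at the same end of the real line.

Let $h$ be a unit game. Then $u_{\gamma+h}\le u_\gamma+1$, so $P':=P_\alpha(u_{\gamma+h})$ refines $P_{\alpha-1}$. Superadditivity gives $h(P')\le h(P_{\alpha-1})$. The maxima for $\gamma+h$ are attained at $P'$, and so

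$$F_{\gamma+h}(\alpha)\le F_\gamma(\alpha)+h(P_{\alpha-1})-h(V),\tag{9}$$

$$G_{\gamma+h}(\alpha)\le G_\gamma(\alpha)+h(P_{\alpha-1})-h(P^\circ).\tag{10}$$

The partition $P_{\alpha-1}$ does not depend on $h$. We can therefore take expectations over a fresh record $h$.

*Lower bounds.* Restrict all games to an internal node of $u_g$, rename it $V$, and put $\mu:=I_g(V)\in[0,1]$. By (9),

$$\mathbb E F_{\gamma+h}(\alpha)\le F_\gamma(\alpha)-\mu\,|\{i:\lambda_i\le\alpha-1\}|.$$

Integrate against $\theta^2e^{-\theta\alpha}d\alpha$. For $Z(\gamma):=\sum_ie^{-\theta\lambda_i}$ this gives

$$\mathbb EZ(\gamma+h)\le(1-\mu\theta e^{-\theta})Z(\gamma).$$

Iterate $m$ times from $\gamma=0$ and apply Markov's inequality:

$$\Pr[I_{\hat g}(V)<\mu-\eta]\le ne^{m\theta(\mu-\eta)-m\mu\theta e^{-\theta}}\le ne^{-m\theta\eta+m\theta^2}\le ne^{-m\eta^2/8}.$$

*Upper bounds.* Fix a height $\mu$ of $u_g$, and treat each block of $P_\mu(u_g)$ as a single player. The records remain unit games. By Lemma 1, on the new player set we have $g(P)-g(P^\circ)\le\mu(|P^\circ|-|P|)$ for all $P$. So (10) yields

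$$\mathbb EG_{\gamma+h}(\alpha)\le G_\gamma(\alpha)+\mu\,|\{i:\lambda_i>\alpha-1\}|.$$

Integrate against $\theta^2e^{\theta\alpha}d\alpha$. Each record multiplies the expectation of $\sum_ie^{\theta\lambda_i}$ by at most $1+\mu\theta e^\theta$. Since $e^\theta\le1+2\theta$, the merged game $\hat g$ has a height above $\mu+\eta$ with probability at most

$$ne^{-m\theta\eta+2m\theta^2}=ne^{-m\eta^2/8}.$$

Otherwise $G_{\hat g}(\mu+\eta)=0$. Then (8), applied to $\hat g$, shows that $I_{\hat g}(C)\le\mu+\eta$ for every set $C$ meeting two blocks of $P_\mu(u_g)$.

There are fewer than $n$ internal nodes and fewer than $n$ heights, and a union bound finishes the proof. ■

### Proof of Lemma 4

Let $p$ be either of the two laws and let $\tilde p$ be the other. Put $\nu:=2L/\varepsilon\ge1$.

Fix the history before one merge. The scores under $\tilde p$ equal those under $p$ plus $\iota\Delta(e)$, where $0\le\Delta\le1$ and the sign $\iota\in\{\pm1\}$ is the same at every step. Put $z:=\iota\nu\theta$, so that $|z|=\frac18\sqrt{L/(K+L)}$. All expectations below are under $p$.

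For the choice of the pair, Jensen's inequality gives

$$\Big(\frac{p(e)}{\tilde p(e)}\Big)^\nu=e^{-z\Delta(e)}\big(\mathbb Ee^{\iota\theta\Delta}\big)^\nu\le e^{-z\Delta(e)}\,\mathbb Ee^{z\Delta}.$$

Given $e$, the likelihood ratio of the Gaussian label has $\nu$-th moment

$$\exp\big(\nu(\nu+1)\theta^2\Delta(e)^2/2\big)\le e^{z^2\Delta(e)}.$$

Let $\Lambda$ be the likelihood ratio of the whole step. By convexity, $\mathbb Ee^{t\Delta}\le\exp((e^t-1)\mathbb E\Delta)$ for all real $t$. Hence

$$\mathbb E\big[\Lambda^\nu e^{-5z^2\Delta}\big]\le\mathbb Ee^{(-z-4z^2)\Delta}\;\mathbb Ee^{z\Delta}\le\exp\big((e^{-z-4z^2}+e^z-2)\,\mathbb E\Delta\big)\le1.$$

The last step uses $e^t\le1+t+t^2$ for $|t|\le1$, together with $|z+4z^2|\le\frac32|z|$.

Multiply these conditional bounds over all steps of all runs. By Lemma 2, the values of $\Delta$ at the chosen pairs sum to at most $K$ on every transcript. Therefore

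$$\mathbb E(p/\tilde p)^\nu\le e^{5z^2K}\le e^L.$$

Markov's inequality gives $\Pr_p[p/\tilde p>e^\varepsilon]\le e^{L-\nu\varepsilon}=\delta$, which implies (3). ■

### Proof of Theorem 3

Let $g$ be the sum of the records. Run Algorithm 2 with $R=\lceil\log_2(2n/\zeta)\rceil$. In round $r$, apply Algorithm 1 to $u_g^{q_r}/3$ and multiply the result by $3$. Take $\theta$ from Lemma 4, with privacy parameters $(\varepsilon/2,\delta/3)$ and $K=RkH_{n-1}$.

*Privacy.* Consider neighboring sums $g_0+h$ and $g_0+h'$. Define the modular game $b(B):=\sum_{v\in B}\max\{0,-h(\{v\})\}$, and define $b'$ from $h'$ in the same way. A marginal contribution in a convex game is at least the corresponding singleton value, so $h+b$ and $h'+b'$ are nondecreasing. Put

$$g^*:=g_0+h+b+h'+b'.$$

The difference $g^*-(g_0+h)=b+h'+b'$ is a nondecreasing convex game with value at most $2k$ at $V$. It raises every ratio in (1) by at most $3$.

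By Theorem 2, Lemma 4 applies to the pair $(g_0+h,\,g^*)$. By symmetry, it also applies to $(g_0+h',\,g^*)$. Chaining the two inequalities gives (3), because $(1+e^{\varepsilon/2})\delta/3\le\delta$.

*Error.* We have $\theta^{-1}=O(\sqrt k\,\ell^{3/2}/\varepsilon)$. By Lemma 3, the hypothesis of Lemma 5 holds with $\zeta'=\zeta/(2R)$ and $\eta=O(\sqrt k\,\ell^{5/2}/\varepsilon)$. Use this $\eta$ in Algorithm 2. The output is then $O(\sqrt k\,\ell^{7/2}/\varepsilon)$-faithful with probability at least $1-\zeta$.

For accuracy alone, use a single run of Algorithm 1 with $K=kH_{n-1}$. For any fixed cap $q$, this run is $(\varepsilon,\delta)$-private and estimates $u_g^q$ within $O(\sqrt k\,\ell^2/\varepsilon)$. ■

### Proof of Theorem 4

*Part 1.* Take $R$ as above. If $m<R$, output $\hat u=0$, which is $1$-faithful. Otherwise form $R$ disjoint batches of $m'=\lfloor m/R\rfloor$ records, and use one batch in each round of Algorithm 2.

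The cap $q_r$ is independent of the average $\hat g$ of the batch used in round $r$. Apply Theorem 1 to the fewer than $n$ subgames in (4). With failure probability at most $\zeta/(4R)$,

$$\|u_{\hat g}^{q_r}-u_g^{q_r}\|_\infty=O\big(\sqrt{\ell/m'}\big).$$

Apply the single run from the preceding proof to the sum of the batch, with cap $m'q_r$, and divide the result by $m'$. This adds an error of $O(\sqrt k\,\ell^2/(\varepsilon m'))$, with failure probability at most $\zeta/(4R)$. Lemma 5 now gives the stated bound.

A record is used in only one round, and that round is private for every cap. So the estimator is $(\varepsilon,\delta)$-private. Without privacy, use $u_{\hat g}^{q_r}$ directly.

*Part 2.* Name $k+1$ of the players $0,1,\dots,k$. For $x\in\{0,1\}^k$, put

$$e_x:=\{0\}\cup\{j:x_j=1\},\qquad h_x(B):=(|B\cap e_x|-1)^+.$$

This is a unit game for both strengths, and its weight is at most $k$.

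Let $x$ have independent coordinates with means $p_j$. The mean game satisfies $s_g(\{0,j\})=p_j$. Splitting off $j$ shows that $s_g(C)\le p_j$ for every $C\ni0,j$. Thus $u_g(0,j)=p_j$, and an estimator of the dendrogram yields an estimator $\hat p$ of $p$, which we clip to $[0,1]^k$.

The rest is the fingerprinting argument of [23, 24]. Draw $p$ uniformly from $[0,1]^k$ and put $\eta^2:=\mathbb E\|\hat p-p\|_2^2/k$. It suffices to bound $\eta$ from below. The Bayes risk for a Bernoulli mean gives $\eta^2\ge1/(6(m+2))$, with or without privacy.

For the $i$-th sample $x_i$, let $Y_i:=\sum_j(\hat p_j-p_j)(x_{ij}-p_j)$. Write $\phi_j(p):=\mathbb E[\hat p_j\mid p]$. Differentiating the likelihood and integrating by parts gives

$$\sum_i\mathbb EY_i=\sum_j\mathbb E\big[p_j(1-p_j)\partial_j\phi_j\big]=\sum_j\mathbb E\big[(2p_j-1)\hat p_j\big]\ge k\Big(\frac16-\eta\Big).$$

Define $Y_i'$ in the same way as $Y_i$, but compute $\hat p$ with $x_i$ replaced by an independent copy. Then $\mathbb EY_i'=0$ and $\mathbb E(Y_i')^2\le k\eta^2/4$. So the positive and negative parts of $Y_i'$ have equal means, each at most $\eta\sqrt k/4$.

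Since $|Y_i|,|Y_i'|\le k$, applying (3) to the positive and negative parts gives

$$\mathbb EY_i\le(e^\varepsilon-e^{-\varepsilon})\frac{\eta\sqrt k}4+2k\delta\le\varepsilon\eta\sqrt k+2k\delta.$$

With $\delta\le1/(48m)$, it follows that $k(1/6-\eta)\le m\varepsilon\eta\sqrt k+k/24$. Hence

$$\eta\ge\min\Big\{\frac1{24},\ \frac{\sqrt k}{12\,\varepsilon m}\Big\}.$$

Together with the Bayes bound, this proves the claim. ■
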